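# *SWC*: Signed-Walk Collection Competes with Model-Aware Protocols in Undirected Sensor Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In compressive data collection, sensors add or subtract their readings in passing packets and need no knowledge of the data model. We bound what this loses against protocols designed for the model. The competitor may use interaction, network coding and nonlinear compression, provided its transmission schedule does not depend on the data. We treat undirected networks with link budgets and unit-disk radio networks with sensor budgets, whenever at least one bit can reach the sink on average. Suppose the competitor has mean-square error at most $C^2d^2+\rho^2$ on every bounded input, where $d$ is the distance from the input to a symmetric convex model. We prove that signed sums along suitably drawn random walks attain error $(1+7\epsilon)C^2d^2+O(\Lambda)\rho^2$. Their expected load is at most $O((C/\epsilon)^4\Lambda^8)$ times each budget, where $\Lambda$ is logarithmic in the parameters of the instance. The same holds for power-law data with a fixed exponent below one. It also holds for sparse or low-rank data if the competitor handles $O((C/\epsilon)^4)$ times the sparsity or rank. When every budget is at least one bit, we obtain an approximate max-flow min-cut theorem for stable recovery. The results are information-theoretic: the estimator is not efficient.**

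## I. Introduction

The lifetime of a sensor network is limited by its most heavily loaded nodes. Compressive data collection relieves them by transporting random linear combinations of readings [1]–[3]. The CDC scheme of Liu et al. [1] is especially simple. A packet follows a random route, each sensor it meets adds or subtracts a reading, and only the sink knows how the data can be compressed.

It is unclear how much this simplicity costs. Luo, Xiang and Rosenberg [4] found that a naive use of compressive sensing may bring no gain. Quer et al. [5] showed that its success depends on how the routes interact with the sparsifying basis. Liu et al. proved an error bound for nonuniform projections with independent entries, and compared lifetime with two other schemes by simulation. The underlying question is whether signed sums can approach the lifetime of the *best* protocol for the given network and data model.

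Two kinds of answer are known. With a single encoder, random measurements compete with tailored ones [6], [7]. With many encoders, cut conditions characterize exact recovery [8]–[10]. We know of no earlier result that gives stable recovery, on a general topology, against nonlinear competitors.

*Main Contributions*: We introduce signed-walk collection (SWC). It keeps the packet operation of [1] and draws routes from a distribution that depends only on the network and its budgets. The results cover undirected networks with link budgets and unit-disk networks with sensor budgets, provided the budgets let one bit reach the sink on average.

- Theorem 1 shows that SWC matches the approximation factor $C$ of any protocol with a data-independent schedule, up to $1+O(\epsilon)$. Each budget grows by a factor polynomial in $C/\epsilon$ and a logarithm, and the additive error term grows by a logarithm. This holds for symmetric convex models and power laws with a fixed exponent below one. For sparse and low-rank models, the competitor must handle a sparsity or rank larger by a factor depending only on $C/\epsilon$.
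- Theorem 2 gives a rate–distortion condition on cuts that every such protocol must satisfy. When all budgets are at least one bit, the condition is also sufficient, with the same losses.
- We evaluate the condition for subspace and sparse models, and show that the loss in the additive term of Theorem 2 is nearly unavoidable.

Section II gives two motivating observations. Section III defines the models, and Section IV presents the scheme and the theorems. Section V evaluates the cut condition. Sections VI and VII discuss earlier work and open questions. The proofs are in the appendix.

## II. Observations

### A. Inclusion Probabilities Do Not Determine the Error

Suppose a packet sums a random set $B$ of readings with independent signs $\sigma$, and each sensor lies in $B$ with probability $\pi$. Then $\pi^{-1}\langle\sigma,g_B\rangle\langle\sigma,u_B\rangle$ is an unbiased estimate of $\langle g,u\rangle$. For unit vectors $g,u$ held by disjoint sets of sensors, its variance is $1$ if sensors join $B$ independently.

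Now let the network consist of $P$ disjoint paths to the sink, and let $B$ be a uniformly chosen path. If $g$ and $u$ lie on the same path, the variance is $P$. Routes must therefore control how often *pairs* of sensors occur together.

### B. Sparsity Does Not Determine the Load

On the grid of Section V-B, collecting $K$-sparse data takes $\Omega(K)$ bits on some link in one basis. In another basis it takes $1+K/\sqrt n$ bits per link, up to logarithms. The difference lies in how many significantly different signals can be concentrated behind a small cut. Our analysis is therefore organized around cuts.

## III. System Model and Design Overview

### A. Network Model

A connected undirected simple graph joins a set $V$ of $n$ sensors and a sink. Each sensor has $T$ readings, and the data vector is $u\in[-1,1]^N$ with $N=nT$. Bits are charged to *resources* in one of two ways.

- *Link model*: the graph is arbitrary. The resources are the links, and a bit sent in either direction is charged to its link.
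- *Radio model*: the graph is a unit-disk graph in the plane. The resources are the sensors. A bit is heard by all neighbors and charged to its sender. The sink transmits for free.

Resource $r$ has a real budget $c_r>0$.

In a *protocol*, a shared random seed with finitely many values, independent of the data, fixes a finite schedule of one-bit transmissions. Each bit is an arbitrary function of the seed, the sender's readings and the bits the sender has received. The sink then outputs $\hat u$. The protocol is *within budget* if the expected number of bits charged to each $r$ is at most $c_r$. Budgets below one bit are allowed, so sensors may usually sleep.

A *cut* is a set $X$ of resources, with capacity $c(X)=\sum_{r\in X}c_r$. Let $S_X$ be the set of sensors that have no path to the sink avoiding $X$. In the radio model, $X\subseteq S_X$. Put
$$\kappa(S)=\min\{c(X):S\subseteq S_X\}.$$
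We assume throughout that $\kappa(V)\ge1$.

*Notations*: $u_S$ is $u$ with the readings outside $S$ set to zero, and $\operatorname{supp}u$ is the set of sensors with a nonzero reading. The norm $\|\cdot\|$ and the distance $d(\cdot,\cdot)$ are Euclidean. Entropy $H$ is in nats. We write $\operatorname{Var}(u)=E\|u-Eu\|^2$ and $\operatorname{mmse}(W)=E\|u-E[u|W]\|^2$. We fix $C\ge1$, $\rho>0$ and $0<\epsilon\le1/10$, and put
$$\rho_0=\min(\rho,1),\qquad \Lambda=\log_2\Big(\frac{NC}{\epsilon\rho_0}\cdot\frac{\sum_rc_r}{\min_rc_r}\Big).$$

### B. Data Model

A *model* is a nonempty closed subset of $\mathbb R^N$. A protocol is *accurate for* a model $\mathcal K$ if
$$E\|\hat u-u\|^2\le C^2d(u,\mathcal K)^2+\rho^2\qquad\text{for all }u\in[-1,1]^N.\tag{1}$$
This is instance optimality [11] in mean square, with an additive term that allows for finite precision. For sparse models it compares $\hat u$ with the best $K$-term approximation, as in [1].

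The competitor will be accurate for $\mathcal K$, and our guarantee will refer to a model $\mathcal M$. Often the two coincide.

**Definition.** The pair $(\mathcal M,\mathcal K)$ is *admissible with constant* $\alpha\ge2$ if the following holds. Let $x\in\mathcal M$ and $W_0,\dots,W_k$ be finitely valued random variables, where $W_0$ is constant and $W_i$ determines $W_{i-1}$. Then the increments $\chi_i=E[x|W_i]-E[x|W_{i-1}]$ satisfy
$$\sum_{i=1}^kE\,d(\chi_i,\alpha\mathcal K)^2\le\frac{\epsilon^2}{8C^2}\operatorname{Var}(x).\tag{2}$$

**Lemma 1.** *The pairs in Table I are admissible. Here $\Psi$ is any orthonormal basis, $|\theta|_{(i)}$ is the $i$-th largest magnitude in $\theta$, and $K'=\lceil4608(C/\epsilon)^4K\rceil$.*

TABLE I. ADMISSIBLE PAIRS.

| $\mathcal M$ | $\mathcal K$ | $\alpha$ |
|---|---|---|
| Any convex model with $\mathcal M=-\mathcal M$ | $\mathcal M$ | $2$ |
| Power law $\{\Psi\theta:\lvert\theta\rvert_{(i)}\le Ai^{-s}\ \forall i\}$, $0<s<1$ | $\mathcal M$ | $2/(1-s)$ |
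| $K$-sparse in $\Psi$ | $K'$-sparse in $\Psi$ | $2$ |
| $n\times T$ matrices of rank at most $K$ | Rank at most $K'$ | $2$ |

All nine exponents fitted to sensor data in [1] lie between $0$ and $1$.

### C. Design Overview

SWC sends independent packets in rounds. We first suppose that $u$ is random, and show that each round reduces the posterior variance until it reaches roughly the competitor's error. The minimax theorem then gives one estimator for all inputs.

***Key Issue***: A natural approach is to estimate the well-connected sensors first and use them as side information for the others. This can multiply the error by $C$ at every scale of connectivity. We instead split $u$ into orthogonal increments, none of which has a cheap description. If a round makes little progress, each increment must lie mostly behind a small cut. The competitor then describes it cheaply, up to the competitor's own error. So each increment is not much larger than that error, and orthogonality lets us add the squared errors.

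## IV. Design

### A. Routing with Compression

We use auxiliary link capacities $\tilde c$ such that
$$\kappa(S)\le\tilde c(\partial S)\qquad\text{for all }S\subseteq V,\tag{3}$$
where $\partial S$ is the set of links leaving $S$. In the link model, $\tilde c=c$. For the radio model, the appendix constructs $\tilde c$ with total capacity $O(c_v)$ at each sensor $v$. Put
$$q=\tilde c(\partial V)\ge1,\qquad h=1+\lfloor\log_2(q/\min\nolimits_rc_r)\rfloor=O(\Lambda).$$

A *decomposition tree* has the network nodes as its leaves. Each inner vertex is mapped to a node, and each tree edge is mapped to a path between the images of its ends. A tree edge splits the nodes into two sets, and it loads each link of its path with the $\tilde c$-capacity between those sets. Räcke's theorem [12] gives a finitely supported distribution on decomposition trees whose expected load on each link is $O(\log(n+1))$ times that link's capacity.

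Root each tree at the sink, and let $V_e$ be the set of sensors below the tree edge $e$. Let $\pi_e$ be the least number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\min_{e'}\tilde c(\partial V_{e'})/q$, where $e'$ ranges over $e$ and the edges above it. Write $\pi_v$ for the value on the edge at leaf $v$. One packet is formed as follows.

***Step 1***: Draw a tree and keep its top edge. Going downward, keep each child $e$ of a kept edge $e'$ independently with probability $\pi_e/\pi_{e'}$. This is the rounding procedure of Garg, Konjevod and Ravi [13].

***Step 2***: Draw $p$ uniformly from $\{1,\frac12,\dots,2^{1-h}\}$. Let $B$ be the set of sensors $v$ in the kept subtree with $\pi_v=p$. Put $\omega=h/p$. This weight is used only in the analysis.

***Step 3***: The packet leaves the sink with value zero, follows the image of a depth-first tour of the kept subtree, and returns. Each sensor in $B$ adds each of its readings once, with an independent uniform sign.

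The sink thus receives $\langle\sigma,u_B\rangle$. All random choices come from the shared seed, and we regard them as part of the packet.

**Lemma 2.** *A packet uses resource $r$ at most $O(\Lambda)c_r/q$ times in expectation. Every sensor $v$ satisfies $E[\omega\mathbf 1_{v\in B}]=1$. If $f:V\to[0,\infty)$ has $f(S):=\sum_{v\in S}f_v\le\lambda\kappa(S)$ for all $S$, then*
$$E[\omega^2\mathbf 1_{v\in B}f(B)]\le h^2q\lambda.\tag{4}$$

***Parameters***: Sensors first round their readings to multiples of $1/\lceil C\sqrt N/(\epsilon\rho_0)\rceil$. Let $\mathcal U\subset[-1,1]^N$ be the resulting grid. A packet value then fits in $O(\Lambda)$ bits. Let $k=O(\Lambda)$ be the least positive integer with $4N2^{-k}\ln|\mathcal U|\le\rho_0^2$, and put
$$\delta=\frac{\rho_0^2}{16N},\qquad \ell=\ln\frac{8n^2}{\delta},\qquad a=\frac{16C^2}{\epsilon},\qquad M=\Big(\frac{56h}{\epsilon}\Big)^2ak\ell .$$
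A *round* consists of $m=\lceil Mq\rceil$ independent packets. SWC runs $t=\lceil5ak\ln(2N/\rho_0^2)\rceil$ rounds.

### B. What a Round Can Miss

For $\lambda>0$ define
$$\Phi_\lambda(y)=\min_X\big\{\lambda c(X)+\|y_{V\setminus S_X}\|^2\big\}.$$
This is small when most of $y$ lies behind a small cut.

**Lemma 3.** *Let $u$ be random in $\mathcal U$ with variance $\Delta$. Let $Y$ be one round of packets, and put $\gamma=\Delta-\operatorname{mmse}(Y)$. For every function $W$ of $u$ and every $\lambda>0$,*
$$E\,\Phi_\lambda\big(E[u|W]-Eu\big)\le\gamma+7h\sqrt{\lambda H(W)\Delta/M}.\tag{5}$$

### C. Cut Rates

The *cut rate* $R(S)$ is the infimum of $E\log_2|\mathcal L|$ over random finite sets $\mathcal L\subset\mathbb R^N$, with finitely many possible values, such that
$$E\,d(y,\mathcal L)^2\le C^2d(y,\mathcal K)^2+\rho^2\qquad\text{for all }y\in[-1,1]^N\text{ with }\operatorname{supp}y\subseteq S.$$
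It does not depend on the links or the budgets. We consider two hypotheses.

- **(P)** Some protocol within budget is accurate for $\mathcal K$.
- **(R)** Every budget is at least $1$, and $R(S_X)\le c(X)$ for every cut $X$.

**Lemma 4.** *Under (P) or (R), there is a map $\mathcal Q:[-1,1]^N\to\mathbb R^N$, depending on a finitely valued seed $\Xi$, such that every fixed $y$ satisfies*
$$E\|\mathcal Q(y)-y\|^2\le C^2d(y,\mathcal K)^2+\rho^2,\tag{6}$$
*and every finitely valued random $y$ independent of $\Xi$ satisfies*
$$H(\mathcal Q(y)\mid\Xi)\le\ell\,E\kappa(\operatorname{supp}y)+2\delta.\tag{7}$$

The next lemma is the central step.

**Lemma 5.** *Assume (P) or (R), and let $(\mathcal M,\mathcal K)$ be admissible with constant $\alpha$. For every distribution of $u$ on $\mathcal U$, with $\Delta$ and $\gamma$ as in Lemma 3,*
$$\Delta\le(1+5\epsilon)C^2E\,d(u,\mathcal M)^2+2k\alpha^2\rho^2+5ak\gamma.\tag{8}$$

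### D. The Estimator

Among all maps from the collected packets to $[-1,1]^N$, the sink uses one that minimizes
$$\max_{u\in\mathcal U}\Big\{E\|\hat u-u\|^2-(1+5\epsilon)C^2d(u,\mathcal M)^2\Big\}.\tag{9}$$
This is a finite convex program of exponential size. It is the only part of SWC that depends on the model.

**Theorem 1.** *In the link model or the radio model, with $\kappa(V)\ge1$, SWC charges each resource $r$ at most $\Gamma c_r$ bits in expectation, where*
$$\Gamma=O\big((C/\epsilon)^4\Lambda^8\big).$$
*Let $(\mathcal M,\mathcal K)$ be admissible with constant $\alpha$. If some protocol within budget is accurate for $\mathcal K$, then the output of SWC satisfies*
$$E\|\hat u-u\|^2\le(1+7\epsilon)C^2d(u,\mathcal M)^2+O(\alpha^2\Lambda)\rho^2\qquad\text{for all }u\in[-1,1]^N.\tag{10}$$
*The implied constants are absolute.*

**Theorem 2.** *In the same networks:*

*(a) If a protocol within budget is accurate for a model $\mathcal K$, then $R(S_X)\le c(X)$ for every cut $X$.*

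*(b) Conversely, suppose these inequalities hold, every budget is at least one bit, and $(\mathcal M,\mathcal K)$ is admissible with constant $\alpha$. Then SWC satisfies (10), with expected loads at most $\Gamma c_r$.*

To read Theorem 1 as a lifetime bound, let $c_r$ be the battery of $r$, in bits, divided by a number $L$ of collection periods. If an accurate protocol lasts $L$ periods in terms of expected consumption, then SWC lasts $\lfloor L/\Gamma\rfloor$ periods with guarantee (10). A competitor that rotates among several accurate protocols is covered too, since the seed can choose one of them at random.

## V. Evaluation

The evaluation is analytical.

### A. Explicit Cut Rates

**Proposition 1.** *(a) Let $\mathcal K$ be a subspace with orthogonal projector $\Pi$. Let $\nu(S,C)$ count the eigenvalues above $1-1/C^2$ of the principal submatrix of $\Pi$ indexed by the readings in $S$. Then $R(S)\le O(\Lambda)\,\nu(S,C)$. If $\rho^2\le\epsilon/4$, then also*
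$$R(S)\ge\frac\epsilon4\,\nu\big(S,\sqrt{1+\epsilon}\,C\big).$$

*(b) Let $\mathcal K$ be the $K$-sparse vectors in an orthonormal basis $(\psi_j)$, and let $C^2\ge1+\epsilon$. Let $\tau(S)$ be the largest sum of at most $2K$ of the numbers $\|(\psi_j)_S\|^2$. Then*
$$R(S)=O\big((1+\tau(S))\epsilon^{-2}\Lambda^2\big).$$

For a band-limited field, part (a) says that a cut must carry about one word for each mode concentrated behind it. By Theorem 2 this is also enough, up to the stated losses.

### B. A Grid

Take a $\sqrt n\times\sqrt n$ grid in the link model, with its first row linked to the sink. Fix $\epsilon$ and let $C^2=1+\epsilon$. The columns give link-disjoint paths to the sink, so $|X|\ge|S_X|/\sqrt n$.

If the basis has entries of size $O(N^{-1/2})$, then $\tau(S)=O(K|S|/n)$. By Proposition 1(b) and Theorem 2, SWC collects $K$-sparse data with $(1+K/\sqrt n)\Lambda^{O(1)}$ bits per link. Sending all measurements up one tree, as in [2], puts at least $K$ words on each tree link.

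In the standard basis, with $T\ge K$ and $\rho\le1/2$, inequality (16) below gives $R(\{v\})=\Omega(K)$. Every accurate protocol then puts $\Omega(K)$ bits on some link at each sensor.

### C. The Additive Term

**Proposition 2.** *Fix $\epsilon$. For every $n\ge2$ and $\Gamma\ge1$ there are a star with $n$ sensors and a symmetric convex model $\mathcal M=\mathcal K$ with these properties:*

- *Hypothesis (R) holds with $C^2=2$ and $\rho^2=4$, and $\Lambda=O(n\log(n\Gamma))$.*
- *Every protocol within $\Gamma$ times the budgets has mean-square error at least $n/2$ on some $u\in\mathcal M$.*

Take $\Gamma$ to be a large fixed power of $n$. It follows that no scheme with overhead $\Lambda^{O(1)}$ can improve the additive term in Theorem 2(b) to $o(\Lambda/\log\Lambda)\rho^2$.

## VI. Related Work

***Compressive data collection***: The schemes in [1]–[3] bound the number of measurements for sparse or compressible data. Xu, Mallada and Tang [14] study measurements constrained to paths in a graph. The packet operation of SWC comes from [1]. The statistic in the proof of Lemma 3 is the reweighted inner-product estimate of [1], which builds on [3]. We apply it to dependent routes, and use it to bound information from below.

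***Distributed source coding***: Cut conditions characterize lossless collection of correlated sources [8], [9]. The closest analogue of Theorem 2 in compressive sensing is due to Duarte et al. [10]. They give nearly matching necessary and sufficient subset conditions for exact recovery of common/innovation ensembles, when sensors report directly to the decoder. Feizi, Médard and Effros [15] give min-cut rates for exactly sparse sources under a restricted isometry assumption. Goela and Gastpar [16] prove cut-set lower bounds on distortion for linear transform networks. Theorem 2 gives both directions for stable recovery in multihop networks, with the losses stated there.

***Optimality of random measurements***: Jalali and Maleki [6] turn compression codes into decoders for random measurements. Jalal et al. [7] show that Gaussian measurements compete with any measurement matrix for any bounded prior, up to a constant factor in error and a logarithmic factor in their number. These are the closest precedents for Theorem 1. Both let each measurement involve the whole signal, so only the total number of measurements is constrained. Here every link or sensor has its own budget.

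***Techniques***: The routes combine [12] and [13], and (4) is a weighted form of the second-moment calculation in [13]. Conditioning with an entropy penalty follows Tao's proof of the regularity lemma [17]. The chain-rule step in Lemma 3 resembles correlation rounding [18]. The last two cases of Lemma 1 use the standard link between uniform convexity and martingales [19], [20].

## VII. Conclusion and Future Work

For the networks and models studied here, and fixed $C/\epsilon$, sensors that only add and subtract come within a polylogarithmic factor of the load of any protocol with a data-independent schedule. The approximation factor is nearly preserved, and the additive error term grows logarithmically. The same packets serve all admissible models.

Several limitations remain. The overhead $\Gamma$ is too large for practical use, and the estimator is not efficient. The routes require knowledge of the topology, so the theorems do not cover the opportunistic forwarding rule of [1]. Directed networks and data-dependent schedules are not treated. We also do not know whether the increase from $K$ to $K'$ is necessary.

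## References

[1] X.-Y. Liu, Y. Zhu, L. Kong, C. Liu, Y. Gu, A. V. Vasilakos, and M.-Y. Wu, "CDC: Compressive data collection for wireless sensor networks", *IEEE Trans. Parallel Distrib. Syst.*, 2015.

[2] C. Luo, F. Wu, J. Sun, and C. W. Chen, "Compressive data gathering for large-scale wireless sensor networks", *ACM MobiCom*, 2009.

[3] W. Wang, M. Garofalakis, and K. Ramchandran, "Distributed sparse random projections for refinable approximation", *IPSN*, 2007.

[4] J. Luo, L. Xiang, and C. Rosenberg, "Does compressed sensing improve the throughput of wireless sensor networks?", *IEEE ICC*, 2010.

[5] G. Quer, R. Masiero, D. Munaretto, M. Rossi, J. Widmer, and M. Zorzi, "On the interplay between routing and signal representation for compressive sensing in wireless sensor networks", *ITA Workshop*, 2009.

[6] S. Jalali and A. Maleki, "From compression to compressed sensing", *Appl. Comput. Harmon. Anal.*, 2016.

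[7] A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, "Instance-optimal compressed sensing via posterior sampling", *ICML*, 2021.

[8] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources", *IEEE Trans. Inf. Theory*, 1973.

[9] J. Barros and S. D. Servetto, "Network information flow with correlated sources", *IEEE Trans. Inf. Theory*, 2006.

[10] M. F. Duarte, M. B. Wakin, D. Baron, S. Sarvotham, and R. G. Baraniuk, "Measurement bounds for sparse signal ensembles via graphical models", *IEEE Trans. Inf. Theory*, 2013.

[11] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best k-term approximation", *J. Amer. Math. Soc.*, 2009.

[12] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks", *ACM STOC*, 2008.

[13] N. Garg, G. Konjevod, and R. Ravi, "A polylogarithmic approximation algorithm for the group Steiner tree problem", *J. Algorithms*, 2000.

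[14] W. Xu, E. Mallada, and A. Tang, "Compressive sensing over graphs", *IEEE INFOCOM*, 2011.

[15] S. Feizi, M. Médard, and M. Effros, "Compressive sensing over networks", arXiv:1012.0955, 2010.

[16] N. Goela and M. Gastpar, "Reduced-dimension linear transform coding of correlated signals in networks", arXiv:1202.6299, 2012.

[17] T. Tao, "Szemerédi's regularity lemma revisited", *Contrib. Discrete Math.*, 2006.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies", *ACM-SIAM SODA*, 2012.

[19] G. Pisier, "Martingales with values in uniformly convex spaces", *Israel J. Math.*, 1975.

[20] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms", *Invent. Math.*, 1994.

[21] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

# Appendix A: Proofs

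### A. Lemma 1

*Proof:* If $\mathcal M$ is convex and symmetric, then $\chi_i\in\mathcal M-\mathcal M=2\mathcal M$, so the left side of (2) vanishes.

For the power law, the sum of the $j$ largest coefficient magnitudes is a norm, and it is at most $Aj^{1-s}/(1-s)$ on $\mathcal M$. It is at most twice this on $\chi_i$. Hence the $j$-th largest magnitude of $\chi_i$ is at most $\alpha Aj^{-s}$, and $\chi_i\in\alpha\mathcal M$.

In the remaining cases, let $\|\cdot\|_*$ be the $\ell_{4/3}$ norm of the coefficients or of the singular values. By [20],
$$\tfrac12\big(\|y+z\|_*^2+\|y-z\|_*^2\big)\ge\|y\|_*^2+\tfrac13\|z\|_*^2 .$$
So the continuous function $b\mapsto\|y+bz\|_*^2-\frac13b^2\|z\|_*^2$ is midpoint convex, hence convex. For a subgradient $J(y)$ of $\|\cdot\|_*^2$ at $y$, this gives
$$\|y+z\|_*^2\ge\|y\|_*^2+\langle J(y),z\rangle+\tfrac13\|z\|_*^2.$$
Take $y=E[x|W_{i-1}]-Ex$ and $z=\chi_i$. The middle term has mean zero.

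Let $x'$ be an independent copy of $x$. Then $x-x'$ has sparsity or rank at most $2K$. Summing over $i$ and applying the inequalities of Jensen and Hölder,
$$\sum_iE\|\chi_i\|_*^2\le3E\|x-x'\|_*^2\le3\sqrt{2K}\,E\|x-x'\|^2=6\sqrt{2K}\operatorname{Var}(x).$$
Stechkin's inequality [21, Prop. 2.3] gives $d(z,\mathcal K)^2\le\|z\|_*^2/\sqrt{K'}$. Since $2\mathcal K=\mathcal K$ and $6\sqrt{2K/K'}\le\epsilon^2/(8C^2)$, (2) follows. ∎

### B. Lemma 2

*Proof:* *Capacities in the radio model.* Partition the sensors into square cells whose side is half the radio range. Make the sink a cell of its own, with weight $1+\sum_vc_v$, and give sensor $v$ weight $c_v$. Each cell is a clique and has links to at most $d_0=O(1)$ other cells.

Inside a cell $Q$, put $\tilde c_{vv'}=c_vc_{v'}/c(Q)$. Between two cells, choose nonnegative capacities of maximum total such that the sum at each node is at most its weight. By the König–Egerváry theorem, this total equals the minimum weight of a vertex cover of the links between the two cells. A minimum cover never contains the sink. The total capacity at sensor $v$ is at most $(d_0+1)c_v$.

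Given $S\subseteq V$, let $S'$ be the union of the cells in which $S$ has more than half the weight. Within a cell $Q$, the links leaving $S$ have capacity at least $\frac12\min\{c(Q\cap S),c(Q\setminus S)\}$. Hence $c(S\triangle S')\le2\tilde c(\partial S)$, and
$$\tilde c(\partial S')\le\tilde c(\partial S)+(d_0+1)c(S\triangle S')\le(2d_0+3)\tilde c(\partial S).$$
Let $X$ consist of $S\setminus S'$ and the minimum covers for all pairs of cells separated by $S'$. Then $S\subseteq S_X$ and $c(X)\le(2d_0+5)\tilde c(\partial S)$. Multiplying $\tilde c$ by $2d_0+5$ gives (3). We discard links of capacity zero. By (3), the graph stays connected.

*Load.* In both models, (3) and the monotonicity of $\kappa$ give
$$\min\nolimits_rc_r\le\kappa(V_e)\le q\pi_e\le2\tilde c(\partial V_e).$$
In particular, $\pi_e\in\{1,\dots,2^{1-h}\}$. Edge $e$ is kept with probability $\pi_e$, and its path is then traversed twice. The expected use of a link is therefore at most $4/q$ times its expected load in Räcke's distribution. This proves the bound in the link model. In the radio model, sum over the links at each sensor.

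*Moments.* Condition on the tree. Then $E[\omega\mathbf 1_{v\in B}]=\frac1h\cdot\frac h{\pi_v}\cdot\pi_v=1$.

Let $e(v,v')$ be the lowest edge with both $v$ and $v'$ below it. Both leaves are kept with probability $\pi_v\pi_{v'}/\pi_{e(v,v')}$. Therefore
$$E[\omega^2\mathbf 1_{v\in B}f(B)]=h\sum_{v':\,\pi_{v'}=\pi_v}\frac{f_{v'}}{\pi_{e(v,v')}}.$$
Group the terms by the value $p'$ of the denominator. All sensors in a group lie in $V_e$, where $e$ is the highest edge above $v$ with $\pi_e=p'$. The group contributes at most $f(V_e)/p'\le\lambda\kappa(V_e)/p'\le\lambda q$ to the sum. There are at most $h$ groups. ∎

### C. Lemma 3

We use a standard inequality. For distributions $P,P'$ on a finite set and a real function $F$,
$$(E_PF-E_{P'}F)^2\le2\,\mathrm{KL}(P\|P')\,(E_PF^2+E_{P'}F^2).\tag{11}$$
To prove it, write $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$, apply Cauchy–Schwarz, and use $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$.

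*Proof:* Subtracting $Eu$ changes the packet values by known amounts, so we may assume $Eu=0$. Then $\gamma=E\|E[u|Y]\|^2$.

*A test vector.* Fix a value $w$ of $W$. Put $\mu=E[u|W=w]$, and let $\mu_v$ be its block at sensor $v$. Give $v$ a supply of $\|\mu_v\|^2$, and give resource $r$ capacity $\lambda c_r$. In the radio model, flow that starts at $v$ also counts against $v$. Let $f_v$ be the amount sent by $v$ in a maximum flow to the sink. The max-flow min-cut theorem gives
$$0\le f_v\le\|\mu_v\|^2,\qquad f(S)\le\lambda\kappa(S)\ \text{ for all }S,\qquad f(V)=\Phi_\lambda(\mu).$$
Define $g=g(w)$ by $g_v=f_v\mu_v/\|\mu_v\|^2$, with $g_v=0$ if $\mu_v=0$. Then $\langle g,\mu\rangle=\Phi_\lambda(\mu)$ and $\|g_v\|^2\le f_v$.

Consider the following function of a packet:
$$F_w=\omega\langle\sigma,g_B\rangle\langle\sigma,u_B\rangle.$$
For fixed $u$, its mean is $\langle g,u\rangle$ by Lemma 2. Using $E\langle\sigma,y\rangle^4\le3\|y\|^4$, Cauchy–Schwarz and (4), its second moment is at most
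$$3E\big[\omega^2\|g_B\|^2\|u_B\|^2\big]\le3\sum_v\|u_v\|^2E[\omega^2\mathbf 1_{v\in B}f(B)]\le3h^2q\lambda\|u\|^2.$$

*An uninformative packet.* Write $Y=(Y_1,\dots,Y_m)$. By the chain rule, some index $j$ satisfies $I(W;Y_j\mid Z)\le H(W)/m$, where $Z=(Y_1,\dots,Y_{j-1})$.

Apply (11) to $F_w$. Let $P$ be the law of $Y_j$ given $(W,Z)=(w,z)$, and let $P'$ be its law given $Z=z$. Under either conditioning, the random choices of packet $j$ keep their original law and are independent of $u$. Writing $\mathrm{KL}_{w,z}$ for the divergence, we obtain
$$\big\langle g(w),E[u|w,z]-E[u|z]\big\rangle\le\sqrt{6h^2q\lambda\,\mathrm{KL}_{w,z}\big(E[\|u\|^2|w,z]+E[\|u\|^2|z]\big)}.$$

Average over $(w,z)$. The mean of $\mathrm{KL}_{w,z}$ is $I(W;Y_j|Z)$, and $m\ge Mq$. By Cauchy–Schwarz, the right side averages to at most $h\sqrt{12\lambda H(W)\Delta/M}$.

Let $\phi$ be the left side of (5). We have $E\langle g(W),u\rangle=\phi$, $E\|g(W)\|^2\le\phi$ and $E\|E[u|Z]\|^2\le\gamma$. So the left side above averages to at least $\phi-\sqrt{\phi\gamma}\ge(\phi-\gamma)/2$. Since $2\sqrt{12}<7$, (5) follows. ∎

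### D. Lemma 4

*Proof:* For each $y$, fix a cheapest cut $X$ with $\operatorname{supp}y\subseteq S_X$. Given the seed, we assign to $y$ a *record* that determines $\mathcal Q(y)$, and we give the possible records weights of total at most one. By Gibbs' inequality, the entropy is then at most the expectation of $\ln(1/\text{weight})$.

The empty record has weight $1-\delta$, so it contributes at most $2\delta$. For the other records, note that there are at most $n^2$ resources, so
$$\sum_{X\ne\emptyset}(2n^2)^{-|X|}\le\sqrt e-1<1.$$

*Under (P).* Let $\mathcal Q(y)$ be the output of the protocol on $y$. Then (6) is (1). Let $X'\subseteq X$ be the resources of $X$ to which the schedule charges at least one bit, and let $b\ge|X'|$ be the number of these bits. The record consists of $X'$ and these bits.

To recover the output, rerun the protocol with all readings zero, replacing the bits charged to $X'$ by the recorded ones. Sensors outside $S_X$ do have zero readings, and every bit that reaches them or the sink from $S_X$ is recorded. By induction along the schedule, these nodes see the same bits as in the true run. So the record determines the output, without knowledge of $X$.

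Give a record with $X'\ne\emptyset$ the weight $\delta(2n^2)^{-|X'|}2^{-b}$. Then $\ln(1/\text{weight})\le\ell b$. For fixed $y$ we have $Eb\le c(X)=\kappa(\operatorname{supp}y)$, which proves (7).

*Under (R).* For each nonempty cut $X$, let the seed specify a set $\mathcal L_X$ as in the definition of $R(S_X)$, with
$$E\log_2|\mathcal L_X|\le c(X)+1\le2c(X).$$
Put $\mathcal Q(0)=0$, with the empty record. For $y\ne0$, let $\mathcal Q(y)$ be a nearest point of $\mathcal L_X$. This gives (6). The record $(X,\mathcal Q(y))$ has weight $\delta(2n^2)^{-|X|}/|\mathcal L_X|$. Since $1\le|X|\le c(X)$, the expectation of $\ln(1/\text{weight})$ over the seed is at most $\ell c(X)$. ∎

### E. Lemma 5

*Proof:* *Step 1: a chain of descriptions.* Put $\lambda_i=4N2^{-i}$, and let $W_0$ be constant. For $i=1,\dots,k$, choose $W_i$ to minimize $\operatorname{mmse}(W)+\lambda_iH(W)$ among the functions $W$ of $u$ that determine $W_{i-1}$. A minimizer exists because $\mathcal U$ has finitely many partitions.

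For every $0\le i\le k$ and every function $Z$ of $u$,
$$\operatorname{mmse}(W_i)-\operatorname{mmse}(W_i,Z)\le\lambda_iH(Z).\tag{12}$$
For $i\ge1$, compare $W_i$ with $(W_i,Z)$. For $i=0$, apply (11) to a linear functional of norm one, whose square is at most $N$ on $\mathcal U$. This gives $\|E[u|Z=z]-Eu\|^2\le4N\ln(1/\Pr[Z=z])$, and averaging gives (12).

Put $\xi_i=E[u|W_i]-E[u|W_{i-1}]$ and
$$\Delta_i=E\|\xi_i\|^2=\operatorname{mmse}(W_{i-1})-\operatorname{mmse}(W_i).$$
Taking $i=k$ and $Z=u$ in (12) gives $\operatorname{mmse}(W_k)\le\rho^2$. Comparing $W_i$ with $W_{i-1}$ gives $H(W_i)-H(W_{i-1})\le\Delta_i/\lambda_i$. Therefore
$$\Delta\le\sum_{i=1}^k\Delta_i+\rho^2,\qquad\sum_{i=1}^k\lambda_{i-1}H(W_i)\le\sum_{j=1}^k\Delta_j\sum_{i\ge j}\frac{\lambda_{i-1}}{\lambda_j}\le4\Delta.\tag{13}$$

Write $u=x+z$, where $x=x(u)$ is a nearest point of $\mathcal M$, and put $D^2=E\|z\|^2$. Split $\xi_i=\chi_i+\zeta_i$ into the corresponding increments of $x$ and $z$. By orthogonality, $\sum_iE\|\zeta_i\|^2\le D^2$. Also $\operatorname{Var}(x)\le2\Delta+2D^2$.

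*Step 2: compressing one increment.* Fix $i\ge1$. Put $\lambda=\ell\lambda_{i-1}/a$ and $\phi_i=E\Phi_\lambda(\xi_i)$. Let $X=X(\xi_i)$ attain the minimum in $\Phi_\lambda(\xi_i)$, and define
$$y=(\xi_i)_{S_X}/\alpha,\qquad \xi'=\xi_i-\alpha y,\qquad Z=\mathcal Q(y),$$
with the seed $\Xi$ independent of $u$. Here $y\in[-1,1]^N$, because $\xi_i\in[-2,2]^N$ and $\alpha\ge2$. By the choice of $X$, $\phi_i=\lambda Ec(X)+E\|\xi'\|^2$.

For each value of the seed, $Z$ is a function of $W_i$. So the estimate $E[u|W_{i-1}]+\alpha Z$ has mean-square error $\operatorname{mmse}(W_i)+E\|\xi_i-\alpha Z\|^2$, and this is an upper bound on $\operatorname{mmse}(W_{i-1},Z)$. Apply (12) at index $i-1$, average over the seed, and use (7):
$$\Delta_i\le E\|\xi_i-\alpha Z\|^2+a\lambda Ec(X)+2\delta\lambda_{i-1}.\tag{14}$$

We have $d(\alpha y,\alpha\mathcal K)\le\|\zeta_i\|+\|\xi'\|+d(\chi_i,\alpha\mathcal K)$. For fixed $u$, (6) and the triangle inequality then give
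$$\big(E_\Xi\|\xi_i-\alpha Z\|^2\big)^{1/2}\le\sqrt{C^2\|\zeta_i\|^2+\alpha^2\rho^2}+2C\|\xi'\|+C\,d(\chi_i,\alpha\mathcal K).$$
Square this using $(b_1+b_2+b_3)^2\le(1+\epsilon)b_1^2+\frac4\epsilon(b_2^2+b_3^2)$, and substitute in (14). The coefficient of $E\|\xi'\|^2$ is $16C^2/\epsilon=a$, so
$$\Delta_i\le(1+\epsilon)\big(C^2E\|\zeta_i\|^2+\alpha^2\rho^2\big)+a\phi_i+\frac{4C^2}\epsilon E\,d(\chi_i,\alpha\mathcal K)^2+2\delta\lambda_{i-1}.\tag{15}$$

*Step 3: summation.* Taking the union of two cuts shows that $\Phi_\lambda(y_1-y_2)\le2\Phi_\lambda(y_1)+2\Phi_\lambda(y_2)$. Apply Lemma 3 to $W_i$ and to $W_{i-1}$. Since $H(W_{i-1})\le H(W_i)$,
$$\phi_i\le4\gamma+28h\sqrt{\frac{\ell\lambda_{i-1}H(W_i)\Delta}{aM}}.$$
By Cauchy–Schwarz, (13) and the choice of $M$,
$$a\sum_i\phi_i\le4ak\gamma+56h\Delta\sqrt{ak\ell/M}=4ak\gamma+\epsilon\Delta.$$

By (2), the third terms in (15) sum to at most $\epsilon(\Delta+D^2)$. The last terms sum to at most $16N\delta\le\rho^2$. Hence (13) gives
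$$\Delta\le(1+\epsilon)(C^2D^2+k\alpha^2\rho^2)+4ak\gamma+2\epsilon\Delta+\epsilon D^2+2\rho^2.$$
Since $C\ge1$, $k\alpha^2\ge4$ and $\epsilon\le1/10$,
$$(1-2\epsilon)\Delta\le(1+2\epsilon)C^2D^2+1.6\,k\alpha^2\rho^2+4ak\gamma.$$
Divide by $1-2\epsilon\ge0.8$, and use $(1+2\epsilon)/(1-2\epsilon)\le1+5\epsilon$. This gives (8). ∎

### F. Theorems 1 and 2

*Proof:* *Load.* There are at most $2tMq$ packets, each of $O(\Lambda)$ bits. By Lemma 2, the expected charge to $r$ is $O(tM\Lambda^2)c_r$. Since $M=O(C^2\epsilon^{-3}\Lambda^4)$ and $t=O(C^2\epsilon^{-1}\Lambda^2)$, the bound on $\Gamma$ follows.

*Error under a prior.* Assume (P) or (R), and fix a distribution on $\mathcal U$. Put
$$\Theta=(1+5\epsilon)C^2E\,d(u,\mathcal M)^2+2k\alpha^2\rho^2.$$
Let $\Delta^{(j)}$ be the minimum mean-square error after $j$ rounds. Apply Lemma 5 to the posterior distribution after $j$ rounds, and average over the outcomes of those rounds:
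$$\Delta^{(j)}\le\Theta+5ak\big(\Delta^{(j)}-\Delta^{(j+1)}\big).$$
Equivalently, $\Delta^{(j+1)}-\Theta\le(1-\frac1{5ak})(\Delta^{(j)}-\Theta)$. Since $\Delta^{(0)}\le N$, the choice of $t$ gives $\Delta^{(t)}\le\Theta+\rho^2$.

*Error on every grid point.* We have shown that for every prior, the posterior mean makes
$$E\big[\|\hat u-u\|^2-(1+5\epsilon)C^2d(u,\mathcal M)^2\big]$$
at most $3k\alpha^2\rho^2$. This expression is continuous, linear in the prior and convex in the estimator. Both range over compact convex sets of finite dimension. By the minimax theorem, the optimum of (9) is at most $3k\alpha^2\rho^2$.

*Rounding.* Rounding moves $u$ by at most $\epsilon\rho/C$. So for every $u\in[-1,1]^N$,
$$\big(E\|\hat u-u\|^2\big)^{1/2}\le\sqrt{(1+5\epsilon)C^2d(u,\mathcal M)^2+3k\alpha^2\rho^2}+3\epsilon\rho.$$
Squaring with $(b_1+b_2)^2\le(1+\epsilon)b_1^2+(1+1/\epsilon)b_2^2$ gives
$$E\|\hat u-u\|^2\le(1+7\epsilon)C^2d(u,\mathcal M)^2+4k\alpha^2\rho^2.$$
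This proves Theorem 1 and Theorem 2(b).

*Necessity.* Fix a cut $X$ and the seed of an accurate protocol. Let $b$ be the number of bits charged to $X$. By the replay argument in Lemma 4, the outputs on inputs supported in $S_X$ form a set $\mathcal L$ of size at most $2^b$. By (1), this random set qualifies in the definition of $R(S_X)$. Hence $R(S_X)\le Eb\le c(X)$, which is Theorem 2(a). ∎

### G. Propositions 1 and 2

Let $y$ be uniform on the unit sphere of a $\nu$-dimensional subspace. Every finite nonempty set $\mathcal L$ satisfies
$$E\,d(y,\mathcal L)^2\ge1-\frac2\nu\ln|\mathcal L|.\tag{16}$$
Indeed, the standard bound $Ee^{\langle y,w\rangle}\le e^{\|w\|^2/(2\nu)}$ gives $E\exp\big(\frac\nu2(1-\|y-o\|^2)\big)\le1$ for each point $o$. Sum over $o\in\mathcal L$ and apply Jensen's inequality.

*Proof of Proposition 1:* (a) Expand a vector $y$ supported in $S$ in orthonormal eigenvectors of the submatrix, with eigenvalues $\beta_j$. Then $d(y,\mathcal K)^2=\sum_j(1-\beta_j)y_j^2$. The components with $\beta_j\le1-1/C^2$ have squared norm at most $C^2d(y,\mathcal K)^2$ in total. In the span of the others, take a $\rho_0$-net of the ball of radius $\sqrt N$ with at most $(3\sqrt N/\rho_0)^{\nu(S,C)}$ points. This gives the upper bound.

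For the lower bound, we may assume $\nu=\nu(S,\sqrt{1+\epsilon}\,C)>0$. Let $y$ be uniform on the unit sphere in the span of the corresponding eigenvectors. Any $\mathcal L$ in the definition of $R(S)$ satisfies
$$E\,d(y,\mathcal L)^2\le\frac1{1+\epsilon}+\frac\epsilon4\le1-\frac\epsilon2.$$
By (16), $E\ln|\mathcal L|\ge\epsilon\nu/4$.

(b) Put $\beta=\epsilon/64$ and $\tau=\tau(S)$. For each $b=2^j\rho_0\le2\sqrt N$ with integer $j\ge0$, consider
$$\mathcal X_b=\{x\in\mathcal K:\|x\|\le\sqrt N,\ \|x_{V\setminus S}\|\le b\}.$$
Take a subset of diameter at most $D$, and fix a point $x'$ in it. For each $x$ in the subset, $x-x'$ is $2K$-sparse. So $(x-x')_S=\sum_j\theta_j(\psi_j)_S$ with $\sum_j|\theta_j|\,\|(\psi_j)_S\|\le D\sqrt\tau$.

These differences lie in the convex hull of at most $2N+1$ fixed vectors of norm at most $D\sqrt\tau$. By Maurey's sampling argument, each is within $\beta D$ of an average of $1+\lfloor\tau/\beta^2\rfloor$ of those vectors. Splitting the subset according to this average gives $\exp(O((1+\tau)\epsilon^{-2}\Lambda))$ pieces, each of diameter at most $2\beta D+2b$.

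Starting from $\mathcal X_b$, after $O(\Lambda)$ splittings all diameters are at most $4b$. One more step covers the vectors $x_S$ by balls of radius $4\beta b$. Let $\mathcal L$ contain the centers for all $b$. Its size is as claimed.

Let $y$ be supported in $S$, and put $d=d(y,\mathcal K)$. Its best $K$-term approximation lies in some $\mathcal X_b$ with $b\le2d+\rho_0$. Thus $d(y,\mathcal L)\le(1+\epsilon/8)d+\epsilon\rho/16$, whose square is at most $(1+\epsilon)d^2+\rho^2$. ∎

*Proof of Proposition 2:* Use the link model, and give the link of sensor $i$ the budget $c_i$, where
$$c_1=1,\qquad \nu_i=\lceil4\Gamma c_i\rceil,\qquad c_{i+1}=(\nu_1+\dots+\nu_i)\log_2(3\sqrt n).$$
Put $T=\nu_n$, so that $\Lambda=O(n\log(n\Gamma))$. Let $\mathcal M$ be the product, over sensors $i$, of the unit ball in the first $\nu_i$ readings.

Let $S$ have largest index $i$. Take the product of $n^{-1/2}$-nets of the balls of the other sensors in $S$, with zeros elsewhere. The nets can be chosen so that this set $\mathcal L$ has at most $2^{c_i}$ points. Every $y$ supported in $S$ satisfies $d(y,\mathcal L)\le d(y,\mathcal M)+\sqrt2$. So (R) holds with $C^2=2$ and $\rho^2=4$.

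Now draw the sensors' data independently and uniformly from their unit spheres. Given the seed and the other sensors' data, the output takes at most $2^{b_i}$ values, where $b_i$ is the number of bits on link $i$. Since $Eb_i\le\Gamma c_i\le\nu_i/4$, (16) gives mean-square error at least $1/2$ at sensor $i$. Summing over $i$ gives $n/2$. ∎
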